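# Sharp Round Bounds for Circuit Simulation by Monotone MapReduce Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frei and Wada showed that MapReduce can evaluate logarithmically many levels of a Boolean circuit per round, and deduced that $\mathcal{NC}^{i+1}\subseteq\mathcal{DMRC}^i$. We prove that this speedup is optimal for *monotone* programs, whose map and reduce functions preserve some order on the data. For every $0<\eta<1$ there is a constant $C$ with the following property. For every depth $D\ge C\log N$, there is an explicit monotone circuit of size at most $N$ and depth at most $D$ on which every monotone program needs at least $(1-\eta)D/\lceil\log s\rceil$ rounds, provided that each reducer receives at most $s$ pairs with a total length of at most $N/2^{C\sqrt{\log N\log D}}$ bits. The bound allows randomization, unlimited local computation, and any number of machines. With enough machines, $\lceil D/\lfloor\log s\rfloor\rceil$ rounds always suffice, so the leading constant is sharp. In particular, for every $i\ge1$, some language in monotone $\mathcal{NC}^{i+1}$ requires $\Omega(\log^i n)$ monotone rounds with local memory $n^{1-\varepsilon}$, and the monotone MapReduce hierarchy is strict for $0<\varepsilon<1/2$.

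## 1 Introduction

A reducer that holds $s$ values can evaluate $\log s$ levels of a circuit at once, simply by collecting everything that a gate depends on. But a reducer can compute far more than a formula of depth $\log s$, and a program need not follow the given circuit at all. One may therefore hope to save many more rounds. We show that monotone programs cannot do so in the worst case, even if each machine holds almost as much data as the circuit has gates.

The rest of this section gives the context and describes the result. Section 2 defines the models, Section 3 contains the proofs, and Section 4 lists some remaining questions.

### 1.1 Background and Motivation

In the model of Karloff et al. [KSV], an input of size $N$ is processed with memory $O(N^{1-\varepsilon})$ per machine and $O(N^{2-2\varepsilon})$ in total, where $0<\varepsilon\le1/2$. For $\varepsilon<1/2$, Frei and Wada [FW] evaluate an $\mathcal{NC}$ circuit of depth $D$ in $O(D/\log N)$ rounds after $O(\log N)$ rounds of preparation. They count the description of the circuit as part of the input. A matching example must thus withstand machines whose memory is nearly linear in the *size of the circuit*.

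Some restriction on the programs is needed. Roughgarden et al. [RVW] showed that, with unboundedly many machines, every function can be computed in a constant number of rounds. They also showed that a superconstant lower bound for a problem in $\mathcal P$ against polynomially many machines would separate $\mathcal{NC}^1$ from $\mathcal P$.

Monotonicity is a natural restriction here. The preparation in the direct simulation of [FW] does not inspect the values of the input bits, and the remainder only evaluates subcircuits. Applied to a monotone circuit, the method is therefore monotone. Monotone programs may also use joins, unions, counting, maxima, and thresholds. They need not treat gates as black boxes or compute the value of any internal gate.

### 1.2 Related Work

Three lines of work bear on the question.

1. **General programs.** The unconditional bounds of [RVW] have the form $\Omega(\log_s n)$, which is constant for polynomial memory. Larger bounds have been derived from conjectures, as in [NS], and in the random oracle model [CHS].
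2. **Restricted programs.** Beame et al. [BKS] prove logarithmic round lower bounds for connectivity when the messages are restricted to certain tuples.
3. **Monotone circuits.** Raz and McKenzie [RM] separated the monotone $\mathcal{NC}$ hierarchy, and Johannsen [Jo] extended this to semi-unbounded fan-in. Size lower bounds for circuits with powerful gates appear in [Ju] for the monotone case and in [HR] for the general case.

The closest earlier result is due to de Rezende et al. [RNV], who separate consecutive levels of monotone $\mathcal{AC}$ by an exponential gap in size. Writing each reducer in disjunctive normal form turns such a separation into a round lower bound when the memory is a small power of $N$. To our knowledge, this approach does not reach the memory $\sqrt N$ at which the model of [KSV] begins, and it does not give the leading constant.

Our proof uses several known ideas. The reduction to communication follows Karchmer and Wigderson [KW]. The hard function is a sparse relative of the generation function of [RM], and inputs with a planted path are used for such functions in [GP]. The analysis is a form of pointer chasing [NW] and asymmetric round elimination [MNSW]. Restoring lost entropy by a step on an expander is a standard device; see [GW].

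### 1.3 Contribution

We construct a monotone circuit of size at most $N$ and depth at most $D$ that forces every monotone program with $s$ pairs per reducer to use
$$(1-\eta)\,D/\lceil\log s\rceil$$
rounds (Theorem 4). The conditions are that $D\ge C\log N$ and that a reducer receives at most $N/2^{C\sqrt{\log N\log D}}$ bits, where $C=O(1/\eta)$. For polylogarithmic depth, this admits local memory $N^{1-o(1)}$. For local memory $N^{1-\varepsilon}$, it admits depths up to a fixed power of $N$. The same circuit works for all $s$.

The function is designed around a walk that two players control jointly. Each step costs the circuit about $\log q$ levels, where $q$ is a parameter. A nearly optimal expander ensures that the step also erases about $\log q$ bits of what has been communicated about the position of the walk. The agreement of these two quantities gives the sharp constant. In addition, the walk slowly forgets its past, which allows arbitrarily many steps within the above range at almost no cost in size.

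## 2 Preliminaries

Logarithms are binary, and $[K]=\{0,\dots,K-1\}$. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ are taken with respect to counting measure.

### 2.1 Monotone Circuits

A *monotone circuit* has one output and consists of $\wedge$-gates and $\vee$-gates of fan-in two and identity gates of fan-in one. Its *size* is the number of nodes plus the number of edges. The *height* of a node is the length of a longest path ending in it, and the *depth* of the circuit is the largest height.

### 2.2 The Monotone MapReduce Model

Key-value pairs are encoded as nonempty bit strings. An assignment $x\in\{0,1\}^n$ is given by the pairs $\langle i;x_i\rangle$. The input may also contain any pairs that do not depend on $x$, such as a description of a circuit.

In each round, a map function turns every pair into a multiset of pairs. The results are grouped by key. For every key, a reducer then turns its group into a multiset of output pairs. A reducer with an empty group outputs nothing.

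Consider a partial order $\preceq$ on pairs in which comparable pairs have the same key and $\langle i;0\rangle\preceq\langle i;1\rangle$ for the input pairs. For multisets, write $U\preceq U'$ if some injection from $U$ to $U'$ maps each pair to one that is at least as large. This relation is preserved by multiset unions and by restriction to a key.

A deterministic program is *monotone* if there is such an order with the following properties.

1. Every map function $\mu$ satisfies $\mu(v)\preceq\mu(v')$ whenever $v\preceq v'$.
2. Every reduce function $\rho$ satisfies $\rho(V)\preceq\rho(V')$ whenever $V\preceq V'$.
3. The program accepts exactly if the output of a designated reducer of the last round belongs to a fixed upward-closed family.

The first two properties are required only for arguments that occur on some assignment. Thus any computation on the circuit description alone is permitted. Memory bounds must hold on all assignments.

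A *randomized* monotone program is a distribution over deterministic ones, all obeying the stated round and memory bounds. It must be correct with probability at least $3/4$ on each assignment.

A monotone $\mathcal{MRC}^i$-algorithm is such a program with $O(\log^i n)$ rounds, polynomial local time, $O(n^{1-\varepsilon})$ words of local memory, and $O(n^{2-2\varepsilon})$ words of total memory. The deterministic ones are the monotone $\mathcal{DMRC}^i$-algorithms. Our lower bound uses only the limit on what a reducer receives.

## 3 The Round Complexity of Monotone Simulation

Section 3.1 provides two tools, and Section 3.2 recalls the upper bound. The lower bound is proved in Section 3.3 and applied in Section 3.4.

### 3.1 Two Technical Tools

All communication protocols below are deterministic and have a fixed order of speaking. Their output is a function of the transcript.

**Lemma 1.** *Consider a deterministic monotone program with $R$ rounds whose reducers receive at most $s\ge2$ pairs of total length at most $S$. There is a protocol in which Alice, holding $x$, sends $R\lceil\log s\rceil$ bits and Bob, holding $x'$, sends $9RS$ bits, with the following property. If the program accepts $x$ and rejects $x'$, then the output is an index $i$ with $x_i=1$ and $x'_i=0$.*

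*Proof.* A *sender* of a reducer is a reducer of the previous round, or an input pair in the first round, whose mapped output contributes to that reducer on some assignment. By induction on the rounds, each contribution is monotone in the assignment. Every sender therefore contributes on the all-ones assignment, so a reducer has at most $\min\{s,S\}$ senders.

The players maintain a reducer whose output on $x$ is not $\preceq$ its output on $x'$. They start with the designated one. By Property 2, the inputs of the current reducer are not in the relation $\preceq$ either. Hence the same holds for the contributions of some sender and, by Property 1, for the outputs of that sender.

Bob lists the contributions of all senders on $x'$. With separators and padding, this takes $3S$ symbols from an alphabet of five, and thus $9S$ bits. Alice then names a suitable sender. After $R$ such exchanges they reach an input pair, which must be $\langle i;1\rangle$ for Alice and $\langle i;0\rangle$ for Bob. If the hypothesis fails and the players get stuck, they send zeros. ∎

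The second tool is a standard consequence of the chain rule.

**Lemma 2.** *Let $Z_1,\dots,Z_J,Y$ be independent finite random variables, let $M$ be a random string of $L$ bits that may depend on all of them, and let $H$ be a function of $(Y,M)$. Let $d_j(h)$ be the $\ell_1$-distance between the law of $Z_j$ and its law given $H=h$. Then $\sum_j\mathbb E[d_j(H)^2]\le2L$.*

*Proof.* With $Z=(Z_1,\dots,Z_J)$, independence gives
$$\sum_jI(Z_j;H)\le I(Z;H)\le I(Z;Y,M)=I(Z;M\mid Y)\le L.$$
Pinsker's inequality gives $\mathbb E[d_j(H)^2]\le2I(Z_j;H)$. ∎

### 3.2 The Upper Bound

The following is the subcircuit method of [RVW, FW]; see also [NS]. We include it to verify that it is monotone.

**Lemma 3.** *For every $j\ge1$, a monotone circuit of size $N$ and depth $D\ge1$ can be evaluated by a deterministic monotone program in $\lceil D/j\rceil$ rounds, using at most $N$ reducers per round, each receiving at most $2^j$ pairs of $O(\log N)$ bits.*

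*Proof.* For each node $v$, unfold the circuit below $v$ into a formula $F_v$, stopping at depth $j$ or at an input. For an input $v$, let $F_v=v$. The map function discards pairs of value 0 and sends $\langle w;1\rangle$ to $\langle v;w\rangle$ for each $v$ such that $w$ is a leaf of $F_v$. Reducer $v$ sets the received leaves to 1 and all others to 0. It outputs $\langle v;1\rangle$ if $F_v$ is then true.

These functions are monotone. By induction, $\langle v;1\rangle$ is produced only if $v$ has value 1, and it is produced in round $t$ whenever $v$ has value 1 and height at most $tj$. ∎

### 3.3 The Lower Bound

After fixing the parameters, we proceed in four steps.

1. We define a walk that mixes quickly and forgets its past.
2. We build a circuit whose levels follow the steps of this walk.
3. We choose inputs on which the protocol of Lemma 1 must reveal the endpoint of the walk.
4. We show that the endpoint stays almost uniform unless Alice sends almost $D$ bits.

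**Theorem 4.** *Let $0<\eta<1$, $r=\lceil9/\eta\rceil$, and $C=2^{13}r$. Let $N\ge2$ and $D\ge C\log N$ be integers such that*
$$S=\left\lfloor N/2^{C\sqrt{\log N\log D}}\right\rfloor\ge1 .$$
*There is a monotone circuit $G_{N,D}$ of size at most $N$, depth at most $D$, and fan-out at most $2^r$, constructible in space $O(\log N)$, with the following property. For every $s\ge2$, every randomized monotone program that computes its output, and whose reducers receive at most $s$ pairs of total length at most $S$, has at least*
$$(1-\eta)\,D/\lceil\log s\rceil$$
*rounds.*

#### 3.3.1 Choosing the Parameters

Let $u$ be the least positive integer with $u^2\ge\lceil\log N\rceil\lceil\log D\rceil$, and let $q$ be the least prime above $2^{4ru}$. Since $u\le3\sqrt{\log N\log D}$ and $q<2^{4ru+1}$, we have $q^{10}\le N/S$. The hypotheses also give $2^{13}\le D\le N$, so $u\ge\log D$ and $q\ge D^{4r}$. Set
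$$k=\lfloor\log_qN\rfloor-3,\qquad W=q^k,\qquad K=D^4,\qquad p=K^{-rk-1},\qquad\gamma=\frac1{48D},$$
$$m=\left\lfloor\frac{(1-6/r)D}{\lceil\log q\rceil}\right\rfloor,\qquad c=\left\lfloor\log\frac{qp\gamma^3}{k^2}\right\rfloor,\qquad\Lambda=\frac{2^c}{\gamma}.$$
The walk will have $W$ states and $m$ steps, and each step will absorb $c$ of Alice's bits. Note that $7\le k\le\log N<q$ and $N/q^4<W\le N/q^3$.

We have $2k^2/\gamma^3\le D^7$ and $k\log D\le u^2/\log q$. Therefore
$$\log\frac{2k^2}{p\gamma^3}\le(4rk+11)\log D\le\frac{16ru^2}{\log q}\le4u\le\frac{\log q}{r}.$$
This gives $c\ge(1-1/r)\log q$ and $\gamma p\ge2/\sqrt q$. Since $\lceil\log q\rceil\le\log N\le D/r$, we also have $m\lceil\log q\rceil\ge(1-7/r)D$. Together with $\log q\ge(1-1/r)\lceil\log q\rceil$, this yields
$$(1-\eta)D\le(1-9/r)D\le mc\le D. \tag{1}$$
Finally, $\Lambda\le qp\gamma^2/k^2\le q$. We obtain the three inequalities that the analysis will use:
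$$\frac{2\Lambda}{q^2}\le(\gamma p)^2,\qquad\frac{2mc}{K}\le\gamma^2,\qquad\frac{k^2\Lambda}{pq}\le\gamma^2. \tag{2}$$

#### 3.3.2 A Walk That Mixes and Forgets

The set of *states* is $X=\mathbb F_q^k$, with coordinates indexed by $[k]$. For $1\le t\le m$, we define a set $\Omega_t$ of *moves* and a map $\Phi_t\colon X\times\Omega_t\to X$.

- If $r$ does not divide $t$, then $\Omega_t=\mathbb F_q$ and $\Phi_t(\alpha,\xi)=\alpha+(\xi,\xi^2,\dots,\xi^k)$.
- If $t=jr$, then $\Omega_t=\mathbb F_q^2$. The move $(\xi,\zeta)$ first overwrites coordinate $j\bmod k$ of $\alpha$ with $\zeta$ and then adds $(\xi,\xi^2,\dots,\xi^k)$.

For $f\colon X\to\mathbb R$, let $\bar f$ be the constant function with the same sum, and let
$$(A_tf)(\alpha')=\frac1{|\Omega_t|}\sum_{(\alpha,\omega):\ \Phi_t(\alpha,\omega)=\alpha'}f(\alpha).$$

**Lemma 5.** *The maps $\Phi_t$ have the following properties.*

1. *Every state has exactly $|\Omega_t|$ preimages under $\Phi_t$.*
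2. *For all $f$, we have $\|A_tf-\bar f\|_2\le(k/\sqrt q)\|f\|_2$.*
3. *The state reached after any $rk$ consecutive steps is determined by the moves made in these steps.*

*Proof.* Given the image and $\xi$, a step of the first kind has one preimage and a step of the second kind has $q$. This proves the first claim.

For the second, we use Weil's bound [LN, Theorem 5.38]: if $q$ is prime and $F\in\mathbb F_q[\xi]$ has degree $d$ with $1\le d<q$, then $|\sum_\xi\exp(2\pi iF(\xi)/q)|\le(d-1)\sqrt q$. For a step of the first kind, $A_t$ is a convolution and is diagonalized by the characters of $X$. It fixes constants. Every other eigenvalue is $1/q$ times such a sum with $d\le k$. For a step of the second kind, this convolution is preceded by averaging over one coordinate, which preserves $\bar f$ and does not increase the norm.

For the third claim, observe that the coordinates evolve separately and that each is overwritten in any $rk$ consecutive steps. ∎

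#### 3.3.3 Construction of the Circuit

There is an input variable $x_\alpha$ for each state $\alpha$. There is also a variable $x_{t,\alpha,e,\omega}$ for all $1\le t\le m$, $\alpha\in X$, $e\in[K]$, and $\omega\in\Omega_t$. Let $g_m(\alpha)=1$ and
$$g_{t-1}(\alpha)=\bigwedge_{e\in[K]}\ \bigvee_{\omega\in\Omega_t}\Big(x_{t,\alpha,e,\omega}\wedge g_t\big(\Phi_t(\alpha,\omega)\big)\Big).$$
The circuit $G_{N,D}$ outputs $\bigvee_\alpha(x_\alpha\wedge g_0(\alpha))$. We omit the constants $g_m(\alpha)$ and implement the large conjunctions and disjunctions by balanced binary trees. For $1\le t<m$, each $g_t(\alpha)$ is used $K|\Omega_t|$ times by Lemma 5. We distribute it through a $2^r$-ary tree of identity gates.

**Lemma 6.** *The circuit $G_{N,D}$ has size at most $N$ and depth at most $D$, and it is constructible in space $O(\log N)$.*

*Proof.* The size is at most $30mWKq^2\le30D^5N/q\le N$.

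Step $t$ contributes at most $(1+1/r)(\log|\Omega_t|+\log K)+4$ to the depth. Both $\log K$ and $4$ are at most $(\log q)/r$, and $\sum_t\log|\Omega_t|\le(1+1/r)m\log q$. All steps together thus contribute at most
$$(1+5/r)\,m\log q\le(1-1/r)D.$$
The output adds $1+\lceil\log W\rceil\le\log N\le D/r$.

The parameters and the wiring are determined by elementary arithmetic on $O(\log N)$ bits. ∎

#### 3.3.4 The Hard Inputs

Alice holds a tuple $a$ consisting of a state $y_0$ and a move $\omega_{t,e}\in\Omega_t$ for every $t$ and $e$. Her *reachable sets* are $Y_0=\{y_0\}$ and
$$Y_t=\{\Phi_t(\alpha,\omega_{t,e})\mid\alpha\in Y_{t-1},\ e\in[K]\}.$$
By the third part of Lemma 5, $|Y_t|\le K^{rk}$ for all $t$. Her assignment $x^a$ sets to 1 exactly $x_{y_0}$ and the variables $x_{t,\alpha,e,\omega_{t,e}}$ with $\alpha\in Y_{t-1}$. By downward induction, $g_t(\alpha)=1$ for all $\alpha\in Y_t$. Hence the circuit accepts $x^a$.

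Bob holds tables $T=(T_1,\dots,T_m)$ with $T_t\colon X\to[K]\cup\{\bot\}$. We let $T_{m+1}$ be constantly $\bot$. His assignment $x^T$ sets to 0 exactly

- the variables $x_\alpha$ with $T_1(\alpha)=\bot$, and
- the variables $x_{t,\alpha,e,\omega}$ with $T_t(\alpha)=e$ and $T_{t+1}(\Phi_t(\alpha,\omega))=\bot$.

By downward induction, $T_t(\alpha)\ne\bot$ implies $g_{t-1}(\alpha)=0$, because the disjunction for $e=T_t(\alpha)$ is false. Hence the circuit rejects $x^T$.

Together, $a$ and $T$ define a walk from $y_0$ by
$$e_t=T_t(y_{t-1}),\qquad y_t=\Phi_t(y_{t-1},\omega_{t,e_t}).$$
The walk stops if $e_t=\bot$.

Let $P_0$ be the distribution in which $a$ is uniform and the table entries are independent of $a$ and of each other. Each entry equals $\bot$ with probability $1-p$ and each $e\in[K]$ with probability $p/K$. Let $P_t$ be $P_0$ conditioned on the walk completing $t$ steps. Thus $P_t$ arises from $P_{t-1}$ by conditioning on $T_t(y_{t-1})\ne\bot$, an event of probability exactly $p$.

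**Lemma 7.** *With probability at least $7/8$ under $P_m$, the only variable that is 1 in $x^a$ and 0 in $x^T$ is $x_{m,y_{m-1},e_m,\omega_{m,e_m}}$. The index of this variable determines $y_m$.*

*Proof.* Given $a$ and the walk, all entries other than the $T_t(y_{t-1})$ retain their original distribution. So, except with probability $mK^{rk}p=m/K\le1/8$, we have $T_t(\alpha)=\bot$ for all $t$ and all $\alpha\in Y_{t-1}\setminus\{y_{t-1}\}$.

Assume that this holds. The variable $x_{y_0}$ is 1 for both players. Any other variable that is 1 for Alice and 0 for Bob must have the index $(t,y_{t-1},e_t,\omega_{t,e_t})$ with $T_{t+1}(y_t)=\bot$. This happens exactly for $t=m$. ∎

#### 3.3.5 Hiding the Walk

The next lemma is the core of the proof.

**Lemma 8.** *Consider a protocol on $(a,T)$ in which Alice sends fewer than $mc$ bits and Bob sends at most $W/q^2$ bits. Under $P_m$, any function of the transcript equals $y_m$ with probability at most $1/4$.*

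*Proof.* Append dummy bits so that Alice sends exactly $mc$ bits and speaks last. Let $\Pi_t$ be the transcript up to and including her $tc$-th bit, with $\Pi_0$ empty. Define the *history* $H_t=(\Pi_t,T_1,\dots,T_t)$.

For a real function $F$ of a history and a state, let $\bar F$ be obtained by averaging over the state, and put $\operatorname{dev}(F)=\frac12\|F-\bar F\|_1$. This is a seminorm, and $\operatorname{dev}(F)\le\|F\|_1$. Let $Q_t$ be the law of $(H_t,y_t)$ under $P_t$, and let $\delta_t=\operatorname{dev}(Q_t)$. Clearly $\delta_0=0$. We will prove
$$\delta_t\le\delta_{t-1}+6\gamma. \tag{3}$$
This suffices, since any function of $H_m$ then equals $y_m$ with probability at most $1/W+6m\gamma\le1/4$.

Fix $t$ and write $P=P_{t-1}$. Let $h$ range over the values of
$$H=(\Pi_t,T_1,\dots,T_{t-1}),$$
and let $h_0$ denote the value of $H_{t-1}$ contained in $h$. We abbreviate $P[H=h]$ by $P(h)$ and $P[H=h,\ y_{t-1}=\alpha]$ by $P(h,\alpha)$, and similarly for $h_0$. Terms involving conditions of probability zero are omitted.

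The event defining $P$ depends only on $a$ and $T_1,\dots,T_{t-1}$. Moreover, a partial transcript imposes separate conditions on $a$ and on $T$. This gives the following fact.

> $(*)$ Under $P$, given either $h_0$ or $h$, the tuple $a$ is independent of $(T_t,\dots,T_m)$, and $y_{t-1}$ is a function of $a$.

**Step 1: The current state is still spread out.** We construct a function $\nu$ with
$$0\le\nu(h,\alpha)\le P(h,\alpha),\qquad\nu(h,\alpha)\le\frac{\Lambda P(h)}W,\qquad\|\nu\|_1\ge1-\delta_{t-1}-\gamma. \tag{4}$$
Start with
$$\nu_1(h,\alpha)=\min\{P(h_0,\alpha),\,P(h_0)/W\}\cdot P(h\mid h_0,\alpha).$$
This function is at most $P(h,\alpha)$ and has total mass $1-\delta_{t-1}$.

Let $B_h$ be the set of all $T$ for which Bob sends the bits recorded for him in $h$ when he hears those recorded for Alice. By $(*)$, we have $P(h\mid h_0,\alpha)\le P[T\in B_h\mid h_0]$. Hence
$$\nu_1(h,\alpha)\le z(h)/W,\qquad\text{where }z(h)=P(h_0)\,P[T\in B_h\mid h_0].$$
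Among the values $h$ that share $h_0$ and Alice's $c$ new bits, the sets $B_h$ are disjoint. Therefore $\sum_hz(h)\le2^c$. The values $h$ with $z(h)>\Lambda P(h)$ thus have total probability at most $2^c/\Lambda=\gamma$. Setting $\nu_1$ to zero on them yields $\nu$.

**Step 2: Little is known about Bob's entry at the current state.** Let $\beta_h$ be the law of $T_t$ given $h$, and let $\beta_{h,\alpha}$ be its marginal at entry $\alpha$. Let $d_\alpha(h)$ be the $\ell_1$-distance of $\beta_{h,\alpha}$ from the original law of an entry.

Under $P$, the entries of $T_t$ have their original law and are independent of each other, of $a$, and of the other tables. The variable $H$ is determined by $a$, the other tables, and Bob's bits. The Cauchy–Schwarz inequality, (4), Lemma 2, and (2) give
$$\sum_{h,\alpha}\nu(h,\alpha)\,d_\alpha(h)\le\Big(\frac\Lambda W\sum_\alpha\mathbb E[d_\alpha(H)^2]\Big)^{1/2}\le\Big(\frac{2\Lambda}{q^2}\Big)^{1/2}\le\gamma p. \tag{5}$$

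**Step 3: Little is known about most of Alice's next moves.** Let $\kappa_{h,\alpha,e}$ be the law of $\omega_{t,e}$ given $H=h$ and $y_{t-1}=\alpha$. Let $d'_e(h,\alpha)$ be its $\ell_1$-distance from the uniform law.

Under $P$, the $K$ moves $\omega_{t,e}$ are uniform and independent of each other, of $T$, and of the rest of $a$. The pair $(H,y_{t-1})$ is determined by $T$, the rest of $a$, and Alice's bits. The Cauchy–Schwarz inequality, Lemma 2, and (2) give
$$\sum_{h,\alpha}P(h,\alpha)\,\frac1K\sum_ed'_e(h,\alpha)\le\Big(\frac{2mc}K\Big)^{1/2}\le\gamma. \tag{6}$$

**Step 4: Passing to $P_t$.** By $(*)$, the probability under $P_t$ that $(H,T_t,y_{t-1},\omega_{t,e_t})$ equals $(h,\tau,\alpha,\omega)$ is
$$\frac1p\,P(h,\alpha)\,\beta_h(\tau)\,\kappa_{h,\alpha,\tau(\alpha)}(\omega)$$
if $\tau(\alpha)\ne\bot$, and zero otherwise. Define $\varphi(h,\tau,\alpha,\omega)$ by replacing $P(h,\alpha)$ with $\nu(h,\alpha)$ in this expression. Define $\psi$ by also replacing the last factor with $1/|\Omega_t|$.

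Then $\varphi$ is pointwise at most the true law, and $\|\psi\|_1=\|\varphi\|_1\le1$. By (4) and (5),
$$\|\varphi\|_1=\sum_{h,\alpha}\nu(h,\alpha)\,\frac{1-\beta_{h,\alpha}(\bot)}p\ge\|\nu\|_1-\gamma\ge1-\delta_{t-1}-2\gamma. \tag{7}$$
Using $d'_e\le2$ together with (5) and (6), we also get
$$\begin{aligned}\|\varphi-\psi\|_1&=\sum_{h,\alpha}\nu(h,\alpha)\sum_e\frac{\beta_{h,\alpha}(e)}p\,d'_e(h,\alpha)\\&\le\sum_{h,\alpha}\nu(h,\alpha)\Big(\frac1K\sum_ed'_e(h,\alpha)+\frac{2d_\alpha(h)}p\Big)\le3\gamma.\end{aligned} \tag{8}$$

**Step 5: The move restores uniformity.** Let $\varphi^*$ and $\psi^*$ be the images of the measures $\varphi$ and $\psi$ under
$$(h,\tau,\alpha,\omega)\mapsto\big((h,\tau),\Phi_t(\alpha,\omega)\big).$$
Since $H_t=(H,T_t)$, we have $\varphi^*\le Q_t$.

Let $f_{h,\tau}(\alpha)=\nu(h,\alpha)/p$ if $\tau(\alpha)\ne\bot$, and let it be zero otherwise. Then $\psi^*((h,\tau),\cdot)=\beta_h(\tau)\,A_tf_{h,\tau}$. By (4), all values of $f=f_{h,\tau}$ are at most $\Lambda P(h)/(pW)$. Lemma 5 and (2) therefore give
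$$\|A_tf-\bar f\|_1\le\sqrt W\,\frac k{\sqrt q}\,\|f\|_2\le\Big(\frac{k^2\Lambda}{pq}\,P(h)\,\|f\|_1\Big)^{1/2}\le\gamma\sqrt{P(h)\,\|f\|_1}.$$
Summing with the weights $\beta_h(\tau)$ and applying the Cauchy–Schwarz inequality yields
$$\operatorname{dev}(\psi^*)\le\gamma\sum_{h,\tau}\beta_h(\tau)\sqrt{P(h)\,\|f_{h,\tau}\|_1}\le\gamma\sqrt{\|\psi\|_1}\le\gamma.$$
Combining this with (7) and (8), we conclude that
$$\delta_t\le\|Q_t-\varphi^*\|_1+\|\varphi^*-\psi^*\|_1+\operatorname{dev}(\psi^*)\le(\delta_{t-1}+2\gamma)+3\gamma+\gamma.$$
This is (3). ∎

#### 3.3.6 Completing the Proof

*Proof of Theorem 4.* The construction and Lemma 6 give the stated properties of the circuit. Suppose that a randomized monotone program computes its output in $R$ rounds with $R\lceil\log s\rceil<mc$. Then $R\le D$ by (1).

For every $(a,T)$, the program accepts $x^a$ and rejects $x^T$ with probability at least $1/2$. We can therefore fix its randomness so that both happen with probability at least $1/2$ under $P_m$.

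Apply Lemma 1 to the resulting deterministic program. Alice sends fewer than $mc$ bits, and Bob sends
$$9RS\le9DN/q^{10}\le N/q^6\le W/q^2$$
bits. By Lemma 7, the state $y_m$ can be read off the output of the protocol with probability at least $1/2-1/8=3/8$. This contradicts Lemma 8. Hence $R\lceil\log s\rceil\ge mc\ge(1-\eta)D$. ∎

### 3.4 Consequences for the Hierarchies

We now return to the setting of Frei and Wada.

**Corollary 9.** *For every $i\ge1$, there is a language with logspace-uniform monotone circuits of size $O(n)$, depth $O(\log^{i+1}n)$, and bounded fan-out such that the following holds.*

1. *For every $\varepsilon>0$, every randomized monotone program for it with $O(n^{1-\varepsilon})$ words per reducer needs $\Omega(\log^in)$ rounds, regardless of its total memory.*
2. *For every $0<\varepsilon<1/2$, it has a monotone $\mathcal{DMRC}^i$-algorithm.*

*In particular, the monotone $\mathcal{MRC}$ and $\mathcal{DMRC}$ hierarchies are strict for $0<\varepsilon<1/2$.*

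*Proof.* For large $n$, take $G_{n,D}$ with $\eta=1/2$ and $D=\lceil\log n\rceil^{i+1}$, and add unused variables to reach input length $n$. Then $S=n^{1-o(1)}$. Since words have $O(\log n)$ bits, Theorem 4 with $s=n$ gives the first claim.

For the second, let $\theta=(1-2\varepsilon)/2$ and apply Lemma 3 with $j=\lfloor\theta(\log n)/r\rfloor$. As the fan-out is at most $2^r$, each mapper and reducer handles $O(n^\theta)$ pairs, and there are $O(n^{1+\theta})$ pairs in total. By uniformity, each machine can generate the wiring it needs in polynomial time within its memory. ∎

These circuits have descriptions of $O(n\log n)$ bits. The corollary therefore holds whether memory is measured in the input length, as in [KSV], or in the size of the circuit description, as in [FW].

The result can also be stated purely in terms of circuits.

**Corollary 10.** *Under the hypotheses of Theorem 4, let $2\le s\le S$. Every circuit equivalent to $G_{N,D}$ whose gates are arbitrary monotone Boolean functions of at most $s$ arguments has depth at least $(1-\eta)D/\lceil\log s\rceil$, regardless of its size.*

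*Proof.* At a gate that is 1 for Alice and 0 for Bob, Bob sends the values of its arguments. Alice names one that is 1 for her and 0 for him. After padding, a circuit of depth $R$ thus gives a protocol within the bounds of Lemma 1, and the proof of Theorem 4 applies. ∎

## 4 Conclusion and Research Opportunities

Among monotone programs, the $O(\log^i n)$ rounds that Frei and Wada use for $\mathcal{NC}^{i+1}$ cannot be reduced for any $i\ge1$. When the number of machines is unrestricted, and within the range of Theorem 4, evaluating subcircuits of depth $\log s$ is optimal up to rounding and a factor arbitrarily close to one. An asymptotically faster simulation must therefore use nonmonotone operations even on monotone circuits.

Our results give no lower bound for nonmonotone programs, and they do not decide whether the inclusion of [FW] extends to $\varepsilon=1/2$. Two further questions arise from the proof. First, can the admissible local memory be raised from $N/2^{O(\sqrt{\log N\log D})}$ to $N/D^{O(1)}$? The present loss comes from the $rk$ steps that the walk needs to forget its past. Second, how many rounds can be saved if a small number of rounds may be nonmonotone?
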